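# The p-norm Fischer-Burmeister functions on the semidefinite cone and the exceptional case p = 2

Claude

*Autonomous unpublished manuscript*

**Abstract** Replacing the 2-norm in the Fischer-Burmeister function by a $p$-norm gives a family of NCP functions. For every $p\in(1,\infty)$, the stationary points of the associated merit function solve a monotone nonlinear complementarity problem. Chen and Pan asked whether this family can also be used for semidefinite complementarity problems. We study its standard matrix extension $\phi_p(X,Y)=(|X|^p+|Y|^p)^{1/p}-X-Y$ and show that, for matrices of order $n\ge3$, the guarantee survives only for $p=2$. For every other $p$, the merit function has a nonglobal local minimizer for some strongly monotone affine problem, and also for some strictly feasible linear semidefinite program with one equality constraint. The usual derivative-free search direction can be an ascent direction. We also determine the regularity of $\phi_p$ for $n\ge2$. It is globally Lipschitz, with a constant independent of $n$, when $1<p\le2$, and it is not locally Lipschitz when $p>2$. For $1<p<2$ its order of semismoothness is exactly $\min\{p-1,\,2/p-1\}$.

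**Keywords** Semidefinite complementarity problem · Fischer-Burmeister function · Merit function · Local minimizer · Semismoothness

## 1 Introduction

Let $\mathbb S^n$ be the space of real symmetric matrices of order $n$. Given $F:\mathbb S^n\to\mathbb S^n$, the semidefinite complementarity problem (SDCP) asks for a matrix $X$ with

$$X\succeq0,\qquad F(X)\succeq0,\qquad\langle X,F(X)\rangle=0.\tag{1}$$

It is the matrix counterpart of the nonlinear complementarity problem (NCP). A standard way to solve it is to minimize the squared norm of a function of the following kind.

**Definition 1.1** *A map $\phi:\mathbb S^n\times\mathbb S^n\to\mathbb S^n$ is an SDC-function if*

$$\phi(X,Y)=0\quad\Longleftrightarrow\quad X\succeq0,\ Y\succeq0,\ \langle X,Y\rangle=0.\tag{2}$$

For $p\in(1,\infty)$ we consider

$$Z(X,Y):=(|X|^p+|Y|^p)^{1/p},\qquad\phi_p(X,Y):=Z(X,Y)-X-Y,\tag{3}$$

together with the merit functions

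$$\psi_p(X,Y):=\tfrac12\|\phi_p(X,Y)\|^2,\qquad\Psi_p(X):=\psi_p(X,F(X)).\tag{4}$$

The case $p=2$ is the Fischer-Burmeister function [9]. For scalars, the general case was noted by Tseng [13] and developed by Chen and Pan [5]. They proved that, for every $p>1$,

$$\langle\nabla_X\psi_p(X,Y),\nabla_Y\psi_p(X,Y)\rangle\ge0,\tag{5}$$

with equality only at zeros of $\phi_p$. This inequality has two consequences for a monotone NCP: stationary points of $\Psi_p$ are solutions, and $-\nabla_Y\psi_p$ is a descent direction that needs no derivatives of $F$. Their experiments favored $p<2$, and later experiments with a smoothing method favored $p\le2$ [6]. At the end of [5] they asked whether the family can be used for the SDCP and for the second-order cone complementarity problem (SOCCP).

For $p=2$ the answer is known. Tseng [14] proved (5) for matrices, Chen and Tseng [7] proved it for second-order cones, and Sun and Sun [12] showed that $\phi_2$ is strongly semismooth. For $p\ne2$, the closest work we know is that of Pan, Kum, Lim and Chen [10]. They treat second-order cones, prove that $\psi_p$ is smooth for $1<p<4$, and give a condition for coerciveness. We know of no published result on the local minimizers of $\Psi_p$ for the SDCP when $p\neq2$.

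In this paper we show that, for $n\ge3$ and every $p\ne2$, inequality (5) fails and the merit function can have nonglobal local minimizers (Theorem 4.1). This happens for an open set of strongly monotone affine problems, and already for a linear semidefinite program with one constraint. The exponent may be arbitrarily close to 2. Penalty terms of higher order do not remove the difficulty (Corollary 4.2).

We also find what remains of the theorem of Sun and Sun (Theorem 3.1). For $n\ge2$, the function $\phi_p$ is Lipschitz continuous exactly when $p\le2$. For $1<p<2$ its order of semismoothness is $\min\{p-1,2/p-1\}$. This order tends to 0 as $p\uparrow2$, although it equals 1 at $p=2$.

Throughout, $\langle A,B\rangle=\operatorname{tr}AB$. We write $\|\cdot\|$ for the Frobenius norm and $\|\cdot\|_{\rm op}$ for the spectral norm. Powers and absolute values of matrices are defined by the spectral theorem. The coordinate vectors are $e_i$, and $E_{ii}=e_ie_i^T$. We write $Z$ for $Z(X,Y)$ when the arguments are clear.

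## 2 Preliminaries

This section collects the notions and known results that we use. Besides (1), we consider the pair of linear semidefinite programs

$$\min\{\langle C,Y\rangle:\langle A_i,Y\rangle=b_i\ (1\le i\le m),\ Y\succeq0\},\qquad\max\Big\{b^Ty:X=C-\sum_{i=1}^my_iA_i\succeq0\Big\}.\tag{6}$$

Let $\mathcal A$ be the affine space of pairs $(X,Y)$ that satisfy the linear equations in (6) for some $y$. The zeros of an SDC-function on $\mathcal A$ are the optimal pairs with no duality gap. Such a pair exists when both programs are strictly feasible.

The map $F$ is *monotone* if $\langle X-X',F(X)-F(X')\rangle\ge0$ for all $X,X'$. It is *strongly monotone* if the left side is at least a fixed positive multiple of $\|X-X'\|^2$. For continuous strongly monotone $F$, problem (1) has a unique solution.

**Definition 2.1** *Let $\Theta$ be a continuous nonnegative function on a finite-dimensional affine space. A trap for $\Theta$ is a nonempty bounded open set $\Omega$ with*

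$$0<\min_{\overline\Omega}\Theta<\min_{\partial\Omega}\Theta.$$

A trap contains a local minimizer with positive value. A continuous descent curve that starts in $\Omega$ below the level $\min_{\partial\Omega}\Theta$ never leaves $\Omega$. Moreover, $\Omega$ remains a trap for every function uniformly close to $\Theta$ on $\overline\Omega$.

**Lemma 2.1** (Tseng [14]) *The function $\psi_2$ is differentiable. It satisfies (5), with equality only if $\phi_2(X,Y)=0$.*

Put $f(t)=|t|^p$, and $g(t)=t^{1/p}$ for $t\ge0$. The divided differences of $f$, with $f[t,t]=f'(t)$, satisfy

$$\max\{s^{p-1},\,pt^{p-1}\}\le f[s,t]\le ps^{p-1}\qquad(s\ge t\ge0).\tag{7}$$

The following facts about matrix functions are standard; see [3].

1. The map $A\mapsto f(A)$ is continuously differentiable, and it is smooth near nonsingular matrices. Its derivative at $A$ is a self-adjoint operator $L_A$. In an eigenbasis of $A$, with eigenvalues $a_i$, this operator multiplies the $(i,j)$ entry by $f[a_i,a_j]$. In particular $L_AA=pf(A)$.
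2. The function $\operatorname{tr}f(A)$ is convex, with gradient $f'(A)$.
3. (Löwner) A real function on $(0,\infty)$ is operator monotone if it has an analytic continuation that maps the upper half-plane into itself. This applies to $t^\alpha$ for $0<\alpha<1$.

With $d\nu(s)=\pi^{-1}\sin(\pi/p)\,s^{1/p}\,ds$ on $(0,\infty)$, we have

$$g(S)=\int\big(s^{-1}I-(S+sI)^{-1}\big)\,d\nu(s)\qquad(S\succeq0).\tag{8}$$

Differentiating gives, for $A\succ0$ and $x,y>0$,

$$L_A^{-1}H=\int(A^p+sI)^{-1}H(A^p+sI)^{-1}d\nu(s),\qquad\int\frac{d\nu(s)}{(x^p+s)(y^p+s)}=\frac1{f[x,y]}.\tag{9}$$

Finally, we recall semismoothness [11]. The symbol $\partial\Phi$ denotes Clarke's generalized Jacobian.

**Definition 2.2** *A locally Lipschitz map $\Phi$ is semismooth of order $\theta\in(0,1]$ at $z$ if it is directionally differentiable at $z$ and, as $h\to0$,*

$$\Phi(z+h)-\Phi(z)-Jh=O(\|h\|^{1+\theta})\qquad\text{for all }J\in\partial\Phi(z+h).\tag{10}$$

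*It is strongly semismooth if this holds everywhere with $\theta=1$.*

**Lemma 2.2** *Let $\Phi$ be locally Lipschitz, and continuously differentiable on an open set $\mathcal O$ of full measure. Then $\Phi$ is semismooth of order $\theta$ at $z$ if and only if (10) holds for $z+h\in\mathcal O$ and $J=\Phi'(z+h)$. In that case, for every direction $d$,*

$$\Phi(z+td)=\Phi(z)+t\Phi'(z;d)+O(t^{1+\theta})\qquad(t\downarrow0).\tag{11}$$

*Proof* Necessity is clear. The generalized Jacobian does not change when a null set is ignored in its definition [15]. So the estimate on $\mathcal O$ gives (10) by taking limits and convex combinations.

For almost every $t$, the derivative of $t\mapsto\Phi(z+td)$ lies in $\partial\Phi(z+td)d$, by the mean value theorem [8, Proposition 2.6.5]. Hence the derivative of $(\Phi(z+td)-\Phi(z))/t$ is $O(t^{\theta-1})$. Integration gives directional differentiability and (11). □

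## 3 The family of SDC-functions and its properties

In this section we study $\phi_p$ itself. The first proposition contains elementary facts, for which we claim no novelty.

**Proposition 3.1** *Let $p>1$.*

(a) *$Z\succeq|X|$ and $Z\succeq|Y|$. In particular, $Z-X\succeq0$ and $Z-Y\succeq0$.*

(b) *$\phi_p$ is a continuous, positively homogeneous SDC-function.*

(c) *If $X\succeq xI$ with $x>0$, then $\|\phi_p(X,Y)\|\ge(2-2^{1/p})\min\{x,\|Y\|_{\rm op}\}$.*

(d) *The open set $\mathcal O=\{(X,Y):Z\succ0\}$ contains all pairs with $X$ nonsingular. On $\mathcal O$, the map $Z$ is continuously differentiable, with*

$$Z'(X,Y)(H,K)=L_Z^{-1}(L_XH+L_YK).\tag{12}$$

*With $G:=\phi_p(X,Y)$ and $W:=L_Z^{-1}G$, the partial gradients of $\psi_p$ are*

$$U:=\nabla_X\psi_p=L_XW-G,\qquad V:=\nabla_Y\psi_p=L_YW-G.\tag{13}$$

*Proof* (a) This follows from the operator monotonicity of $g$.

(b) Continuity and homogeneity are clear. Complementary matrices commute, so for them $\phi_p=0$ by the scalar case.

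Conversely, let $Z=X+Y$. Then $X,Y\succeq0$ by (a). Taking traces in $Z^p=X^p+Y^p$ gives

$$\langle X,Z^{p-1}-X^{p-1}\rangle+\langle Y,Z^{p-1}-Y^{p-1}\rangle=0.$$

Both differences are positive semidefinite, because $t^{1-1/p}$ is operator monotone. Hence $XZ^{p-1}=X^p$. Thus $X$ commutes with $Z$, and therefore with $Y$. The scalar case now gives $XY=0$.

(c) Let $y=\|Y\|_{\rm op}$. Since $g$ is operator monotone and concave,

$$0\preceq Z-X\preceq g(X^p+y^pI)-X\preceq\big((x^p+y^p)^{1/p}-x\big)I.$$

Therefore $\|\phi_p(X,Y)\|\ge x+y-(x^p+y^p)^{1/p}$. The right side is nondecreasing in $x$ and $y$, which gives the claim.

(d) Apply the chain rule to $Z=g(f(X)+f(Y))$. □

The next lemma is the source of Lipschitz continuity. It uses the classical method of bounding the argument of an analytic continuation.

**Lemma 3.1** *Let $1<p\le2$. If $A\succ0$ and $A^p\succeq|X|^p$, then $\|L_A^{-1}L_XH\|\le\|H\|$ for all $H\in\mathbb S^n$.*

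*Proof* Put $k(a,b)=f[a^{1/p},b^{1/p}]$. For $a,b>0$,

$$\frac1{k(a,b)}=\frac1p\int_0^1\big(\tau a+(1-\tau)b\big)^{1/p-1}d\tau.$$

Fix $b>0$ and let $a$ lie in the upper half-plane. The integrand has argument in $(-\pi(1-1/p),0)$, and so does the integral. Since $2(1-1/p)\le1$, the number $k(a,b)^2$ lies in the upper half-plane. By Löwner's theorem, $k(\cdot,b)^2$ is operator monotone. By continuity this holds on $[0,\infty)$ for every $b\ge0$.

For positive semidefinite $S=\sum s_iP_i$ and $S'=\sum s'_jP'_j$ in spectral form, define

$$\mathcal K(S,S')=\sum_{i,j}k(s_i,s'_j)^2P_i\otimes P'_j=\sum_jk(S,s'_j)^2\otimes P'_j.$$

This is monotone in $S$ and, by symmetry, in $S'$. We also have $|f[s,t]|\le f[|s|,|t|]$ for real $s,t$. Identifying matrices with $\mathbb R^n\otimes\mathbb R^n$, we obtain

$$L_X^2\preceq L_{|X|}^2=\mathcal K(|X|^p,|X|^p)\preceq\mathcal K(A^p,A^p)=L_A^2.$$

So $L_XL_A^{-1}$ is a contraction, and so is its adjoint. □

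We can now determine the regularity of $\phi_p$. For $p=2$, Lipschitz continuity is known from [1, 12]. Once Lipschitz continuity is available, qualitative semismoothness could be obtained from [4]; the point of part (b) is the exact order.

**Theorem 3.1** *Let $n\ge2$.*

(a) *If $1<p\le2$, then for all $X,Y,X',Y'$,*

$$\|Z(X,Y)-Z(X',Y')\|\le\|X-X'\|+\|Y-Y'\|.$$

(b) *If $1<p<2$, then $\phi_p$ is everywhere semismooth of order $\min\{p-1,\,2/p-1\}$. No larger order holds at all points.*

(c) *If $p>2$, then $\phi_p$ is not locally Lipschitz.*

*Proof* (a) For $\delta>0$, the map $g(f(X)+f(Y)+\delta I)$ is continuously differentiable. Its partial derivatives are contractions by Lemma 3.1. Integrate along a segment and let $\delta\downarrow0$.

(b) We first record the Taylor estimate

$$f(A_0)-f(A)-L_A(A_0-A)=O(\|A_0-A\|^p).\tag{14}$$

Up to a constant factor, $f(t)$ equals $\int_0^\infty q_r(t)r^{p-1}dr$, where $q_r(t)=1-r\operatorname{Im}(t-ir)^{-1}$. By the resolvent identity, the corresponding remainder for $q_r$ is at most $\min\{2\epsilon/r,\epsilon^2/r^2\}$, where $\epsilon=\|A_0-A\|$. Integration gives (14), because $1<p<2$.

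Now fix $(X_0,Y_0)$ and put $Z_0=Z(X_0,Y_0)$. Let $(X,Y)\in\mathcal O$, with $\epsilon=\|X-X_0\|+\|Y-Y_0\|$ small. The constants below may depend on $(X_0,Y_0)$, $n$ and $p$. By (12) and $L_AA=pf(A)$,

$$Z'(X,Y)(X-X_0,Y-Y_0)-(Z-Z_0)=L_Z^{-1}\mathcal E,\qquad\mathcal E:=L_ZZ_0-L_XX_0-L_YY_0.\tag{15}$$

By Lemma 2.2, it suffices to show that $L_Z^{-1}\mathcal E=O(\epsilon^p+\epsilon^{2/p})$.

Let $(A,A_0)$ stand for any of $(X,X_0)$, $(Y,Y_0)$, $(Z,Z_0)$. Then $\|A-A_0\|\le\epsilon$, by (a). Hence there is a constant $c>0$ such that each eigenvalue of $A$ has modulus at most $\epsilon$ or at least $c$.

By (14), $L_AA_0=f(A_0)+(p-1)f(A)+O(\epsilon^p)$. The main terms cancel in (15), so $\mathcal E=O(\epsilon^p)$.

Let $w_i$ be orthonormal eigenvectors of $Z$, with eigenvalues $z_i$. The $(i,j)$ entry of $L_Z^{-1}\mathcal E$ in this basis is $w_i^T\mathcal Ew_j/f[z_i,z_j]$. Put $z=\max\{z_i,z_j\}$. If $z\ge c$, the entry is $O(\epsilon^p)$ by (7).

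It remains to treat $z\le\epsilon$. Let $\Pi$ be the spectral projection of $A$ for the eigenvalues of modulus at least $c$, and let $\Pi'=I-\Pi$. For $w=w_i$ or $w_j$ we have two bounds on $\Pi w$.

- Since $|A|^p\preceq Z^p$, we have $c^p\|\Pi w\|^2\le z^p$.
- Since $Z_0w=O(\epsilon)$ and $\ker Z_0\subseteq\ker A_0$, we have $A_0w=O(\epsilon)$. Hence $Aw=O(\epsilon)$ and $\Pi w=O(\epsilon)$.

Thus $\Pi w=O(\delta)$ with $\delta=\min\{\epsilon,z^{p/2}\}$.

Next, $A_0\Pi'=O(\epsilon)$. Writing $A_0=A_0A_0^\dagger A_0$ with the pseudoinverse $A_0^\dagger$, we get $\Pi'A_0\Pi'=O(\epsilon^2)$. By Lemma 3.1,

$$L_Z^{-1}L_A(\Pi'A_0\Pi')=O(\epsilon^2).$$

The operator $L_A$ is bounded and preserves the blocks defined by $\Pi$ and $\Pi'$. The other three blocks of $A_0$ therefore give

$$w_i^TL_A(A_0-\Pi'A_0\Pi')w_j=O(\delta^2+\epsilon\delta)=O(\epsilon\delta).$$

A minimum is bounded by a weighted geometric mean, so

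$$\epsilon\delta\le\epsilon\cdot\epsilon^{2/p-1}(z^{p/2})^{2-2/p}=\epsilon^{2/p}z^{p-1}\le\epsilon^{2/p}f[z_i,z_j].$$

Summing over the three choices of $A$ shows that the entry is $O(\epsilon^{2/p})$. This proves the stated order.

For sharpness, first note that $Z(I,tI)=(1+t^p/p+o(t^p))I$. By (11), the order is at most $p-1$.

For the other bound we use a $2\times2$ rotation example, of a type familiar in the study of matrix power means [2]. Take

$$X=\begin{pmatrix}1&0\\0&0\end{pmatrix},\qquad Y=\begin{pmatrix}1&t\\t&0\end{pmatrix},$$

padded with zeros if $n>2$. The eigenvalues of $Y$ are $1+O(t^2)$ and $O(t^2)$. Hence, for every $p>1$,

$$|X|^p+|Y|^p=\begin{pmatrix}2+o(1)&t+o(t)\\t+o(t)&t^2+o(t^2)\end{pmatrix}.$$

The small eigenvalue of this matrix is $t^2/2+o(t^2)$. The unit eigenvector of the large eigenvalue has second entry $O(t)$. Consequently

$$Z_{22}=2^{-1/p}t^{2/p}(1+o(1))\qquad(t\downarrow0).\tag{16}$$

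For $p<2$, (11) and (16) show that the order is at most $2/p-1$.

(c) For $p>2$, (16) is incompatible with local Lipschitz continuity. □

## 4 Local minimizers of the merit function

In this section we prove the main theorem. We first find pairs that violate (5), with $X$ much larger than $Y$. We then turn each such pair into a trap.

The matrices $X$ will have eigenvalues of very different sizes. We therefore need formulas for the gradients that can be estimated uniformly. Let $X=\operatorname{diag}(x_1,\dots,x_n)$ with $0<x_1\le\dots\le x_n$, and let $B=f(Y)$. For $s>0$ put

$$R=(X^p+sI)^{-1}=\operatorname{diag}(r_1,\dots,r_n),\qquad\widetilde R=(X^p+B+sI)^{-1},\qquad N=B-B\widetilde RB.$$

By (9), $d\mu_{ij}=f[x_i,x_j]\,r_ir_j\,d\nu$ is a probability measure on $(0,\infty)$. Define

$$\gamma_{ijk}=\int r_k\,d\mu_{ij},$$

and note that $\gamma_{ijk}=\gamma_{jik}>0$.

**Lemma 4.1** *With this notation and that of (13), we have $0\preceq N\preceq B$ and $N\succeq B-x_1^{-p}B^2$. Moreover,*

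$$(Z-X)_{ij}=\frac1{f[x_i,x_j]}\int N_{ij}\,d\mu_{ij},\qquad W_{ij}=\frac{G_{ij}+U_{ij}}{f[x_i,x_j]},\tag{17}$$

$$U_{ij}=\int\big(-NRG-GRN+NRGRN\big)_{ij}\,d\mu_{ij},\tag{18}$$

$$\gamma_{ijk}\le\min\Big\{x_k^{-p},\ \frac{x_1^{1-p}}{\max\{x_i,x_j\}}\Big\}.\tag{19}$$

*Proof* The bounds on $N$ follow from $0\preceq\widetilde R\preceq(B+sI)^{-1}$ and $\widetilde R\preceq x_1^{-p}I$.

Applying the resolvent identity twice gives $\widetilde R=R-RNR$. By (8) and (9),

$$Z-X=\int RNR\,d\nu,\qquad W=\int R(I-NR)G(I-RN)R\,d\nu.$$

Since $R$ is diagonal and $U=L_XW-G$, these identities give (17) and (18).

The first bound in (19) holds because $r_k\le x_k^{-p}$. For the second, suppose $x_i\ge x_j$. By (7) and (9),

$$\gamma_{ijk}\le\frac{f[x_i,x_j]}{x_i^p\,f[x_j,x_k]}\le\frac{x_1^{1-p}}{x_i}.\qquad\square$$

**Proposition 4.1** *Let $n\ge3$ and $p\ne2$. There is a nonsingular indefinite $H\in\mathbb S^n$ with the following property. For all $\delta>0$ and $x_*>0$, there are $X\succeq x_*I$ and $Y$ with $\|Y-H\|\le\delta$ such that*

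$$\langle\nabla_X\psi_p(X,Y),\nabla_Y\psi_p(X,Y)\rangle<0.$$

*Proof* (I) Suppose $1<p<2$. We use the fact that $(|Y|^p)_{11}$ can depend on $Y_{22}$, which is not so for $p=2$. Let

$$H_\omega=\begin{pmatrix}0&0&1\\0&\omega&1\\1&1&0\end{pmatrix},\qquad m(\omega)=f(H_\omega)_{11}.$$

The eigenvalues of $H_0$ are $0$ and $\pm\sqrt2$. Thus $f(H_0)=2^{p/2-1}H_0^2$, and $m(0)=2^{p/2-1}<1$. As $\omega\to\infty$, two eigenvalues of $H_\omega$ tend to $\pm1$, with eigenvectors tending to $(e_1\pm e_3)/\sqrt2$. Hence $\liminf m(\omega)\ge1$.

We can therefore fix $\omega>0$ with $m'(\omega)>0$. The matrix $H=H_\omega\oplus I_{n-3}$ is indefinite and has determinant $-\omega$.

Put $\ell(Y)=(L_YE_{22})_{11}$, so that $\ell(H)=m'(\omega)$. We consider the matrices

$$Y=H+yE_{11},\qquad0\le y\le\delta.$$

After decreasing $\delta$, they are all nonsingular and satisfy $\ell(Y)\ge\ell_0>0$. Fix $x\ge x_*$ so large that, for all of them, $B=f(Y)$ satisfies

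$$\|B\|_{\rm op}\le x^p/2,\qquad\|B\|_{\rm op}\,x^{1-p}/p\le\delta/2.$$

Let $X=\operatorname{diag}(x,a,a^2,\dots,a^2)$ with $a\to\infty$, and let $\tau\in(0,1]$ be a constant to be chosen. All estimates below are uniform in $y$ and $\tau$.

By (17), $0\le(Z-X)_{11}\le\delta/2$. So $G_{11}=(Z-X)_{11}-y$ is nonnegative at $y=0$ and at most $-\delta/2$ at $y=\delta$. For large $a$, continuity lets us choose $y$ with

$$G_{11}=-\tau a^{1-p}.$$

Since $Y_{12}=0$ and $Y_{22}=\omega$, (7) and (17) also give

$$G=O(1),\qquad G_{12}=O(a^{1-p}),\qquad G_{22}=-\omega+O(a^{1-p}).$$

We now estimate $U$ from (18). If $\max\{i,j\}\ge3$, then $U_{ij}=O(\gamma_{ij1})=O(a^{-2})$ by (19).

If $i,j\le2$, expand the matrix products in (18). Each term contains either a factor $r_k\le a^{-p}$ with $k\ge2$, or a factor $r_1G_{1l}$ with $l\le2$. For $(i,j)\ne(1,1)$, terms of the second kind contribute $O(a^{1-p}\gamma_{ij1})=O(a^{-p})$. Therefore

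$$U_{ij}=O(a^{-p})\quad\text{for }(i,j)\ne(1,1),\qquad U_{11}=\alpha\tau a^{1-p}+O(a^{-p}),\tag{20}$$

where

$$\alpha=\int(2N_{11}r_1-N_{11}^2r_1^2)\,d\mu_{11}.$$

Since $B/2\preceq N\preceq B$ and $N_{11}r_1\le1/2$, we have $\frac12B_{11}\gamma_{111}\le\alpha\le1$. The number $\gamma_{111}$ depends only on $x$. Also $B_{11}$ is bounded away from zero, because $Y$ ranges over a compact set of nonsingular matrices. So $\alpha$ is bounded away from zero.

By (17) and (20),

$$W_{11}=O(\tau a^{1-p}+a^{-p}),\qquad W_{22}=\big(-\omega/p+o(1)\big)a^{1-p},$$

and every other entry of $W$ is $O(a^{2-2p})$. Hence $V=L_YW-G$ is bounded, and

$$V_{11}=a^{1-p}\big(-\omega\ell(Y)/p+O(\tau)+o(1)\big).$$

Fix $\tau$ so small that the term $O(\tau)$ has modulus at most $\omega\ell_0/(2p)$. Then, for some $c>0$,

$$\langle U,V\rangle\le-c\,a^{2-2p}+O(a^{-p}).$$

This is negative for large $a$, since $p<2$.

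(II) Suppose $p>2$. Let $X=\operatorname{diag}(1,a,T,\dots,T)$ with $1<a<T$, and let $Y=\epsilon H$. Put $S=f(H)$. For fixed $X$ and $H$, as $\epsilon\downarrow0$,

$$N=\epsilon^pS+O(\epsilon^{2p}),\qquad G=-\epsilon H+O(\epsilon^p),\qquad V=\epsilon H+O(\epsilon^p),$$

where the first estimate is uniform in $s$. By (18),

$$\langle U,V\rangle=2\epsilon^{p+2}\big(\Delta+o(1)\big),\qquad\Delta=\sum_{i,j,k}\gamma_{ijk}H_{ij}S_{ik}H_{kj}.\tag{21}$$

We choose $a$, $H$ and $T$, in this order, to make $\Delta<0$.

The numbers $\gamma_{ijk}$ with $i,j,k\le2$ do not depend on $T$. Partial fractions and (9) give

$$\sigma:=\gamma_{121}=\frac1{p(a-1)}-\frac1{a^p-1}\sim\frac1{pa}\qquad(a\to\infty).$$

Since $p>2$, we can fix $a$ with $\sigma^2>8a^{-p}$. Put $\beta=\sigma/4$ and, for $\eta>0$,

$$w=\begin{pmatrix}\beta\\1\end{pmatrix},\qquad K=\begin{pmatrix}-1&1\\1&0\end{pmatrix},\qquad H=\begin{pmatrix}\eta K&w\\w^T&0\end{pmatrix}\oplus I_{n-3}.$$

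The matrix $H$ is indefinite and has determinant $\eta(1+2\beta)\ne0$. As $\eta\downarrow0$, the leading $2\times2$ block of $S$ tends to $\|w\|^{p-2}ww^T$.

Let $\Delta'$ be the part of the sum $\Delta$ with $i,j,k\le2$. Then

$$\begin{aligned}\lim_{\eta\downarrow0}\frac{\Delta'}{\eta^2\|w\|^{p-2}}&=\sum_{i,j,k\le2}\gamma_{ijk}(w_iK_{ij})(w_kK_{kj})\\&=(\gamma_{111}+\sigma)\beta^2-(\gamma_{112}+\sigma)\beta+\gamma_{212}\\&\le2\beta^2-\sigma\beta+a^{-p}=-\frac{\sigma^2}8+a^{-p}<0,\end{aligned}$$

where we used (19). Fix $\eta$ with $\Delta'<0$.

By (19), every $\gamma_{ijk}$ with an index at least 3 tends to zero as $T\to\infty$. So we can fix $T$ with $\Delta<0$. Now (21) is negative for all small $\epsilon$. By homogeneity, the pair $(X/\epsilon,H)$ has the required properties once $\epsilon$ is small enough. □

A violation of (5) easily gives a spurious stationary point. To obtain a trap we need the following global property.

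**Lemma 4.2** *Let $H$ be nonsingular and indefinite. There are $\delta,x_*>0$ such that, whenever $X\succeq x_*I$ and $\|Y_0-H\|\le\delta$, the matrix $V=\nabla_Y\psi_p(X,Y_0)$ has the following properties.*

(a) *$V$ is indefinite, $\langle V,Y_0\rangle>0$, and $\|\phi_p(X,Y_0)\|<x_*$.*

(b) *$\psi_p(X,Y)\ge\psi_p(X,Y_0)$ for every $Y$ with $\langle V,Y-Y_0\rangle=0$.*

*Proof* Choose $\delta$ so that the ball $\mathcal B=\{Y:\|Y-H\|\le2\delta\}$ contains only nonsingular matrices. They are then all indefinite. In this proof $o(1)$ refers to $x_*\to\infty$, uniformly in $X\succeq x_*I$ and $Y_0$.

By (8), the first two derivatives of $B\mapsto g(X^p+B)$ at any $B\succeq0$ have norms at most $g'(x_*^p)$ and $|g''(x_*^p)|$. Both bounds tend to zero. Hence

$$P(Y):=Z(X,Y)-X=g(X^p+f(Y))-g(X^p)$$

tends to zero uniformly on bounded sets, and in the $C^2$ norm on $\mathcal B$.

Since $\psi_p(X,Y)=\frac12\|Y-P(Y)\|^2$, the function $\psi_p(X,\cdot)$ is convex on $\mathcal B$ for large $x_*$. Also $V=Y_0+o(1)$ and $\phi_p(X,Y_0)=-Y_0+o(1)$. This proves (a).

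Suppose that $\langle V,Y-Y_0\rangle=0$ and $\psi_p(X,Y)<\psi_p(X,Y_0)$. By Proposition 3.1(c), for large $x_*$ the matrix $Y$ lies in a bounded set that does not depend on $X$. Therefore

$$\|Y\|\le\|Y_0\|+o(1),\qquad\langle Y_0,Y-Y_0\rangle=\langle Y_0-V,Y-Y_0\rangle=o(1).$$

It follows that

$$\|Y-Y_0\|^2=\|Y\|^2-\|Y_0\|^2-2\langle Y_0,Y-Y_0\rangle\le o(1).$$

So $Y\in\mathcal B$ for large $x_*$. Convexity then gives $\psi_p(X,Y)\ge\psi_p(X,Y_0)$, a contradiction. □

We are ready for the main result. All problems in it are solvable, so the local minimizers in the traps are not global.

**Theorem 4.1** *Let $n\ge3$, $p\in(1,\infty)$ and $p\ne2$.*

(a) *There is a pair of strictly feasible programs (6), with $m=1$, for which the restriction of $\psi_p$ to $\mathcal A$ has a trap. After the constraint is multiplied by a large constant, the unconstrained function*

$$(Y,y)\mapsto\psi_p(C-yA_1,Y)+\tfrac12(\langle A_1,Y\rangle-b_1)^2\tag{22}$$

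*has a trap as well.*

(b) *There are a self-adjoint positive definite operator $M$ on $\mathbb S^n$ and a matrix $Q$ such that $\Psi_p$ has a trap for $F(X)=M(X)+Q$. The trap persists under all sufficiently small perturbations of $M$ and $Q$.*

(c) *For the map $F$ in (b), the direction $-\nabla_Y\psi_p(X,F(X))$ is an ascent direction of $\Psi_p$ for all $X$ in a nonempty open set.*

*Proof* Take $H$ from Proposition 4.1, then $\delta$ and $x_*$ from Lemma 4.2, and then a pair $(X_0,Y_0)$ from Proposition 4.1. Let $U,V$ be the gradients (13) at this pair, so that $\langle U,V\rangle<0$. Put

$$\rho=\|\phi_p(X_0,Y_0)\|<x_*,\qquad\psi_0=\rho^2/2.$$

(a) In (6) take $C=X_0$, $A_1=V$ and $b_1=\langle V,Y_0\rangle>0$. The maximization problem is strictly feasible because $X_0\succ0$. The minimization problem is strictly feasible because $V$ has a positive eigenvalue and $b_1>0$.

For $t\in\mathbb R$, $K\in V^\perp$ and $\eta\ge0$, define

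$$\Theta_\eta(t,K)=\psi_p(X_0+tV+\eta K,\ Y_0+\eta tV+K).\tag{23}$$

Then $\Theta_0$ is the restriction of $\psi_p$ to $\mathcal A$. It has the following four properties.

1. *$\Theta_0(0,K)\ge\psi_0$ for all $K$.* This is Lemma 4.2(b).

2. *$\Theta_0(t,0)<\psi_0$ for small $t>0$.* Indeed, the derivative at $t=0$ is $\langle U,V\rangle<0$.

3. *Every zero of $\Theta_0$ has $t<0$.* At a zero, $Y=Y_0+K$ is positive semidefinite, and it is nonzero because $b_1>0$. Complementarity gives $tb_1=-\langle X_0,Y\rangle<0$.

4. *The set $\{\Theta_0\le\psi_0\}$ is bounded.*

To prove the fourth property, consider a sequence in this set, and write $X_k=X_0+t_kV$, $Y_k=Y_0+K_k$ and $G_k=\phi_p(X_k,Y_k)$. Then $\|G_k\|\le\rho$. By Proposition 3.1(a),

$$P_k:=X_k+G_k\succeq0,\qquad Y_k+G_k\succeq0.$$

Since $V$ is indefinite, the first inequality shows that $t_k$ is bounded.

Suppose that $\|Y_k\|\to\infty$. After passing to a subsequence, $P_k\to P\succeq0$ and $Y_k/\|Y_k\|\to D\succeq0$, with $D\ne0$ and $\langle V,D\rangle=0$. Since $Z(X_k,Y_k)=Y_k+P_k$, convexity of $\operatorname{tr}f$ gives

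$$\operatorname{tr}f(X_k)=\operatorname{tr}f(Y_k+P_k)-\operatorname{tr}f(Y_k)\ge\langle f'(Y_k),P_k\rangle.$$

Dividing by $\|Y_k\|^{p-1}$ and taking limits yields $\langle D^{p-1},P\rangle\le0$. Both matrices are positive semidefinite, so $PD=0$. On the other hand,

$$\langle P,D\rangle=\langle X_0,D\rangle+\lim\langle G_k,D\rangle\ge(x_*-\rho)\operatorname{tr}D>0.$$

This contradiction proves the fourth property.

Now let

$$\Omega=\{(t,K):t>0,\ \Theta_0(t,K)<\psi_0\}.$$

This open set is nonempty by property 2 and bounded by property 4. By property 1, $\Theta_0=\psi_0$ on its boundary. By property 3, $\Theta_0$ is positive on its closure. Hence $\Omega$ is a trap.

For (22), replace $(A_1,b_1)$ by $\lambda(A_1,b_1)$, and use the coordinates $t=-\lambda y$ and $Y=Y_0+K+\xi V$. The function becomes

$$\psi_p(X_0+tV,\,Y_0+K+\xi V)+\tfrac12\lambda^2\|V\|^4\xi^2.$$

For small $\xi_0>0$, the first term is uniformly close to $\Theta_0(t,K)$ on $\overline\Omega\times[-\xi_0,\xi_0]$. For large $\lambda$, the second term exceeds $\psi_0$ at $\xi=\pm\xi_0$. Then $\Omega\times(-\xi_0,\xi_0)$ is a trap.

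(b) As $\eta\downarrow0$, $\Theta_\eta$ converges to $\Theta_0$ uniformly on $\overline\Omega$. So $\Omega$ is a trap for $\Theta_\eta$ when $\eta$ is small. Fix such an $\eta>0$, with in addition $\eta\|V\|^2<-\langle U,V\rangle$.

Let $M$ act as multiplication by $\eta$ on $\mathbb RV$ and by $1/\eta$ on $V^\perp$. Put $F(X)=Y_0+M(X-X_0)$. The map $(t,K)\mapsto X_0+tV+\eta K$ is an affine bijection onto $\mathbb S^n$, and

$$\Theta_\eta(t,K)=\Psi_p(X_0+tV+\eta K).$$

Thus $\Psi_p$ has a trap. It persists under perturbation because, on compact sets, $\Psi_p$ depends continuously on $(M,Q)$ in the uniform norm.

(c) We have $\nabla\Psi_p(X_0)=U+\eta V$, and therefore

$$\langle\nabla\Psi_p(X_0),-V\rangle=-\langle U,V\rangle-\eta\|V\|^2>0.$$

By Proposition 3.1(d), the corresponding inequality holds on a neighborhood of $X_0$. □

Part (c) shows that the convergence argument for the descent method of [5] cannot be carried over to these exponents. Combining our theorems with the known results for $p=2$ gives a characterization of the Fischer-Burmeister function within the family.

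**Corollary 4.1** *Let $n\ge3$ and $p>1$. The following statements are equivalent.*

(a) *$p=2$.*

(b) *Inequality (5) holds on $\mathcal O$.*

(c) *For every differentiable monotone $F$, each local minimizer of $\Psi_p$ solves (1).*

(d) *For every strongly monotone affine $F$, each local minimizer of $\Psi_p$ solves (1).*

(e) *For every pair of strictly feasible programs (6), each local minimizer of $\psi_p$ on $\mathcal A$ is an optimal pair.*

(f) *$\phi_p$ is strongly semismooth.*

*Proof* If $p\ne2$, statements (b)–(f) fail by Proposition 4.1, Theorem 4.1 and Theorem 3.1.

Let $p=2$. Then (b) is Lemma 2.1 and (f) is proved in [12]. At a local minimizer in (c), the partial gradients of $\psi_2$ satisfy $U+F'(X)^*V=0$. Monotonicity gives $\langle U,V\rangle\le0$, and Lemma 2.1 gives $\phi_2=0$. This proves (c) and (d).

At a local minimizer in (e), $V$ lies in the span of the $A_i$ and $U$ is orthogonal to that span. So $\langle U,V\rangle=0$, and Lemma 2.1 applies again. □

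Merit functions are often modified by adding a penalty such as $\max\{0,\langle X,Y\rangle\}^4$, as in [16]. Such a term does not remove the traps.

**Corollary 4.2** *Let $n\ge3$ and $p\ne2$. Let $\chi$ be a continuous nonnegative function on $\mathbb S^n\times\mathbb S^n$ with $\chi(X,Y)=o(\|X\|^2+\|Y\|^2)$ at the origin. Then $X\mapsto(\psi_p+\chi)(X,F(X))$ has a trap for some strongly monotone affine $F$.*

*Proof* Take $M$ and $Q$ from Theorem 4.1(b), and let $F_\lambda(X)=M(X)+\lambda Q$. As $\lambda\downarrow0$, the functions

$$X\mapsto\lambda^{-2}(\psi_p+\chi)(\lambda X,F_\lambda(\lambda X))$$

converge to $\psi_p(X,M(X)+Q)$ uniformly on bounded sets. Hence $F_\lambda$ has the required property for small $\lambda$. □

## 5 Final remarks

We have answered the semidefinite part of the question in [5] for the extension (3) and matrices of order at least three. The merit function is free of nonglobal local minimizers on all monotone problems if and only if $p=2$. The exponents $1<p<2$, which performed best in [5], still give Lipschitz continuous semismooth equations. They lose the global guarantee, however close they are to 2.

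These results have limits. The examples in Section 4 are badly scaled, and we have not run numerical experiments, so they do not show how often a trap is met in practice. They concern the extension (3), and they do not exclude other matrix versions of the scalar $p$-norm function. Both constructions in Proposition 4.1 use three eigenvalues of different sizes. They therefore do not decide for which $p$ inequality (5) holds on $\mathbb S^2$ or on second-order cones.

It would also be useful to know how ill-conditioned a strongly monotone problem must be, as a function of $p$ and $n$, before a trap can occur.

## References

1. Araki, H., Yamagami, S.: An inequality for Hilbert-Schmidt norm. Commun. Math. Phys. **81**, 89–96 (1981)
2. Audenaert, K.M.R., Hiai, F.: On matrix inequalities between the power means: counterexamples. arXiv:1302.7040 (2013)
3. Bhatia, R.: Matrix Analysis. Springer, New York (1997)
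4. Bolte, J., Daniilidis, A., Lewis, A.: Tame functions are semismooth. Math. Program. **117**, 5–19 (2009)
5. Chen, J.-S., Pan, S.: A family of NCP functions and a descent method for the nonlinear complementarity problem. Comput. Optim. Appl. **40**, 389–404 (2008)
6. Chen, J.-S., Pan, S., Lin, T.-C.: A smoothing Newton method based on the generalized Fischer-Burmeister function for MCPs. Nonlinear Anal. **72**, 3739–3758 (2010)
7. Chen, J.-S., Tseng, P.: An unconstrained smooth minimization reformulation of the second-order cone complementarity problem. Math. Program. **104**, 293–327 (2005)
8. Clarke, F.H.: Optimization and Nonsmooth Analysis. Wiley, New York (1983)
9. Fischer, A.: A special Newton-type optimization method. Optimization **24**, 269–284 (1992)
10. Pan, S., Kum, S., Lim, Y., Chen, J.-S.: On the generalized Fischer-Burmeister merit function for the second-order cone complementarity problem. Math. Comput. **83**, 1143–1171 (2014)
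11. Qi, L., Sun, J.: A nonsmooth version of Newton's method. Math. Program. **58**, 353–367 (1993)
12. Sun, D., Sun, J.: Strong semismoothness of the Fischer-Burmeister SDC and SOC complementarity functions. Math. Program. **103**, 575–581 (2005)
13. Tseng, P.: Growth behavior of a class of merit functions for the nonlinear complementarity problem. J. Optim. Theory Appl. **89**, 17–37 (1996)
14. Tseng, P.: Merit functions for semi-definite complementarity problems. Math. Program. **83**, 159–185 (1998)
15. Warga, J.: Fat homeomorphisms and unbounded derivate containers. J. Math. Anal. Appl. **81**, 545–560 (1981)
16. Yamashita, N., Fukushima, M.: A new merit function and a descent method for semidefinite complementarity problems. In: Fukushima, M., Qi, L. (eds.) Reformulation: Nonsmooth, Piecewise Smooth, Semismooth and Smoothing Methods, pp. 405–420. Kluwer Academic, Dordrecht (1999)
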